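# Search Gaps between Domain Filtering Consistencies

Claude

*Autonomous unpublished manuscript*

## Abstract

Debruyne and Bessière ordered the main local consistencies of binary constraint networks by pruning power. Their order does not say how much search is needed to make up for missing pruning. Let $A$ and $B$ be two of these consistencies, with $B$ not stronger than $A$. We study the worst-case size of the smallest search tree maintaining $B$, over the networks that $A$ refutes without search.

For a fixed number $n\ge4$ of variables and growing domain size $d$, we determine this size up to a factor independent of $d$, provided $B$ is not neighborhood inverse consistency (NIC). With $d$-way branching it has order $d^{n-2}$ or $d^{n-3}$, the same as on arbitrary networks without solution. With 2-way branching it keeps this order if $A$ is strong path consistency or NIC, and is linear or quadratic otherwise. When $B$ is NIC and $n$ is large, the exponents $n-2$ and $n-3$ become $n-\Theta(\sqrt{n\log n})$.

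For a fixed, large enough $d$ and $d$-way branching, the size is $2^{\Theta(n/\log n)}$ if $A$ is at most max-restricted path consistency, but $2^{\Omega(n/\log\log n)}$ if $A$ is at least singleton arc consistency.

## 1. Introduction

A constraint solver divides its work between filtering and branching, so the worth of a filtering technique depends on the branching it saves. Debruyne and Bessière (2001) compared arc consistency with the restricted path, inverse and singleton consistencies and with strong path consistency. Their main result says, for each ordered pair, whether the first always deletes the values deleted by the second. Later comparisons added further consistencies to this picture (Prosser, Stergiou, & Walsh, 2000; Bessière & Debruyne, 2008; Lecoutre, Cardon, & Vion, 2011; Paparrizou & Stergiou, 2017). A separation of this kind needs only one small network, on which a little branching may close the difference.

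Search trees have been compared from other angles. Chen and van Beek (2001) showed that maintaining strong $k$-consistency and backjumping can each be exponentially better than the other. The works closest to ours are those of Ben-Sasson, Impagliazzo, and Wigderson (2004) and Hwang and Mitchell (2005). The former used pebbling to obtain formulas with short narrow resolution refutations and tree-like size $2^{\Omega(n/\log n)}$. The latter separated $d$-way from 2-way branching exponentially. Our lower bounds of the form $2^{\Omega(n/\log n)}$ adapt these ideas.

In this paper we make the whole comparison of Debruyne and Bessière quantitative. With $d$-way branching and large domains, every separation turns out to be as wide as possible, up to a lower-order term in the exponent when NIC is maintained. The networks that one consistency refutes at the root include worst-case instances for maintaining the other, whatever ordering heuristics are used. We determine which of these gaps 2-way branching removes. We also show that on bounded domains the exponent $n/\log n$ is optimal up to max-restricted path consistency, and that singleton arc consistency exceeds it. To our knowledge, neither the exact exponents nor this last lower bound were known.

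## 2. Definitions and Notations

A *binary constraint network* (CN) has $n$ variables, a finite domain $D_i$ for each variable $i$, and a constraint $C_{ij}$ on each edge of its *constraint graph*. Values of different variables are regarded as distinct, and are *compatible* unless a constraint forbids them. A *support* of $a\in D_i$ on $C_{ij}$ is a compatible value of $j$. The *closed neighborhood* of a variable consists of the variable and its neighbors.

A *sub-domain* $E$ selects a nonempty set $E_i\subseteq D_i$ for every $i$. We view it as a CN with the same graph. A local consistency *refutes* a CN if it holds on no sub-domain. Each consistency $B$ below is preserved by unions of sub-domains. Enforcing $B$ leaves the union of the sub-domains on which it holds, and we say that these values *survive*.

Consider a CN without solution. In a *search tree maintaining $B$*, a node is a leaf iff $B$ refutes the CN restricted by the decisions leading to that node. Any other node selects a variable $i$ with at least two surviving values.

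- With *$d$-way branching*, it has a child $i=a$ for each surviving value $a$.
- With *2-way branching*, it selects one surviving value $a$ and has a positive child $i=a$ and a negative child $i\ne a$.

All selections are arbitrary. The *size* of a tree is its number of leaves.

We write $\mathrm{gap}(A,B)$ for the maximum, over the CNs refuted by $A$ with $n$ variables and domains of size at most $d$, of the smallest size of a $d$-way tree maintaining $B$. We define $\mathrm{gap}_2(A,B)$ likewise for 2-way trees. Trying values one at a time shows that $\mathrm{gap}_2\le\mathrm{gap}\le d^n$.

## 3. The Local Consistencies Studied

**Restricted path consistencies** Arc consistency (AC) requires every value to have a support on each constraint of its variable. A support $b$ of $a$ on $C_{ij}$ is *path consistent* if every common neighbor of $i$ and $j$ has a value compatible with both. $k$-RPC requires AC, and a path consistent support wherever a value has at most $k$ supports. Thus AC is 0-RPC, and RPC is 1-RPC. Max-RPC requires such a support whatever the number of supports.

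**Inverse consistencies** Path inverse consistency (PIC) requires every value to extend consistently to any two further variables. NIC requires every value to extend consistently to the closed neighborhood of its variable. On a complete graph, NIC refutes every CN without solution.

**Singleton consistencies** SAC requires, for each $a\in D_i$, a sub-domain with $E_i=\{a\}$ on which AC holds. SRPC requires the same with RPC.

**Strong path consistency** We say that strong PC holds when enforcing it deletes no value. Equivalently, each pair of variables has a relation $R_{ij}=R_{ji}^{-1}$ of compatible pairs, projecting onto both domains, such that for all $(a,b)\in R_{ij}$ and every third variable $l$, some $c$ has $(a,c)\in R_{il}$ and $(b,c)\in R_{jl}$. By iteration, a pair of $R_{ij}$ extends along any path from $i$ to $j$, with consecutive values compatible.

A consistency is *stronger* than another if the second holds whenever the first does. Let $\preceq$ be the partial order generated by

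$$
\begin{gathered}
k\text{-RPC}\preceq(k+1)\text{-RPC}\preceq\text{Max-RPC},\qquad \text{RPC}\preceq\text{PIC}\preceq\text{Max-RPC}\preceq\text{NIC},\\
\text{Max-RPC}\preceq\text{SAC}\preceq\text{SRPC},\qquad \text{SAC}\preceq\text{strong PC}.
\end{gathered}
$$

Debruyne and Bessière (2001, Theorems 1–9) proved that, on at least three variables, $A\preceq B$ implies that $B$ is stronger than $A$. Both gaps are then 1. It remains to treat the pairs with $A\not\preceq B$.

## 4. Small Separating Networks

A *padding* of a CN adds variables, together with constraints that each involve a new variable and allow all pairs. A *twisted cycle* is a cycle of Boolean variables with one disequality and otherwise equalities. SAC refutes it.

**Property 1** *If $B\ne$ NIC holds on a CN with at least three variables, it holds on every padding. If variables and constraints allowing all pairs are added to a twisted cycle, NIC holds provided no closed neighborhood contains the whole cycle.*

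**Proof** New values are compatible with everything. Each requirement involving a new variable therefore reduces to AC or to $B$ on the old CN, or to RPC when SRPC tests a new value. For the second claim, a proper part of a twisted cycle is a union of paths of bijections, along which any value extends. □

A CN $G$ with a connected graph is a *closed part* of $P$ if its graph and values are contained in those of $P$ and, on the edges of $G$, its values have the same supports in $P$ as in $G$. The *sum* of CNs with the same connected graph is formed by taking disjoint unions of their domains and of their constraints.

**Property 2** *Let $A$ refute a closed part $G$ of $P$. Suppose that the graph of $G$ is complete, or that $A$ is SAC or strong PC. Then no sub-domain of $P$ on which $A$ holds contains a value of $G$. In particular, $A$ refutes paddings and sums of such CNs $G$.*

**Proof** Otherwise, by AC and connectivity, such a sub-domain $E$ meets every domain of $G$. We show that $A$ holds on $E\cap G$, a contradiction.

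If the graph is complete, the supports and extensions of a value of $G$ on the variables of $G$ all lie in $G$, and the numbers of supports are unchanged. For a singleton consistency, apply this observation to the sub-domain supplied by each test. For AC, and hence SAC, connectivity suffices. For strong PC, extension along paths shows that on the variables of $G$ the relations $R_{ij}$ pair values of $G$ only with values of $G$. □

Our next operation lets every value play every role. Given a CN $F$, take the vector space over $\mathbb F_2$ with a basis vector $e_v$ for each value $v$ of $F$. The CN $T(F)$ has the graph of $F$ and a copy of this space as each domain. Its constraint $C_{ij}$ allows $(a,b)$ iff $a+b=e_v+e_w$ for a pair $(v,w)$ allowed by $C_{ij}$ in $F$. We call $(v,w)$ the *type* of $(a,b)$.

For each vector $z$, the *translate* $v\mapsto z+e_v$ is an isomorphism from $F$ onto a sub-domain of $T(F)$. A suitable translate sends any given value of $i$ in $F$ to any given value of $i$ in $T(F)$.

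**Property 3** *Let the graph of $F$ be 2-connected. If strong PC refutes $F$, it refutes $T(F)$. If $F$ has no solution, neither has $T(F)$.*

**Proof** Let relations $R_{ij}$ witness strong PC on a sub-domain of $T(F)$, and let $(a,b)\in R_{ij}$. We claim that $a+b=e_v+e_w$ for values $v$ of $i$ and $w$ of $j$.

This is clear for neighbors. Otherwise, extend the pair along a path and add the equations of its edges. The vector $a+b$ has exactly one nonzero coordinate belonging to $i$ and one belonging to $j$, and any others belong to internal variables of the path. Two internally disjoint paths show that there are no others.

Let $R'_{ij}$ collect these pairs $(v,w)$. If $c$ extends $(a,b)$ to a third variable, then

$$0=(a+b)+(a+c)+(b+c)=(e_v+e_w)+(e_{v'}+e_u)+(e_{w'}+e_{u'}).\tag{1}$$

Hence $v=v'$, $w=w'$ and $u=u'$. So the projection of $R'_{ij}$ on $i$ does not depend on $j$, and $R'$ witnesses strong PC on a sub-domain of $F$. If $R$ comes from a solution, each $R'_{ij}$ is a single pair, and we obtain a solution of $F$. □

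On a complete graph, the *link* of a value is the compatibility graph on the values compatible with it. Equation (1) shows that the link of any value of $i$ in $T(F)$ is the disjoint union of the links of all values of $i$ in $F$.

For $B\neq$ NIC, put $g=3$ if $B$ is some $k$-RPC (including AC), and $g=4$ otherwise.

**Property 4** *If $A\not\preceq B$ and $B\ne$ NIC, there is a CN with a complete graph on $g$ variables on which $B$ holds and which $A$ refutes.*

**Proof** NIC refutes all the CNs below, since they have no solution. The cases therefore cover every $A$.

1. *$B=k$-RPC, and $A\succeq(k+1)$-RPC or $A\succeq$ PIC.* Let $\Delta_k$ have three variables with domain $\{0,1\}\times\{0,\dots,k\}$, whose first components must differ. Every value has $k+1$ supports on each constraint, and no three values are pairwise compatible.

2. *$B=$ PIC and $A\succeq$ 2-RPC.* Let the compatibility graph of $F$ consist of four disjoint triangles, one on each triple of variables. Every link in $T(F)$ consists of three disjoint edges, one on each pair of the other variables. So PIC holds. Each value has two supports on each constraint, and neither is path consistent.

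3. *$B=$ Max-RPC and $A\succeq$ SAC.* Let the compatibility graph of $F$ consist of six disjoint copies of $K_4$ minus an edge, one for each missing edge. In $T(F)$, the link of a value of $i$ contains, for each $j\ne i$, a path across the other three variables with its middle at $j$. So Max-RPC holds. The link is a forest, whereas a successful SAC test would give a subgraph of it with minimum degree at least two.

4. *$B$ is SAC or SRPC, and $A=$ strong PC.* Let $W_k$ be the sum of four CNs. In the $i$-th, variable $i$ has a single value, the *hub*, which pads a copy of $\Delta_k$ on the other variables. Strong PC refutes $T(W_1)$ by Properties 2 and 3. Every value is the hub of a translate, so SRPC holds by Property 1.

5. *$B$ is SAC or strong PC, and $A=$ SRPC.* Take the 3-coloring problem on $K_4$. Any two distinct colors leave a third, so strong PC holds. Fixing one variable leaves $\Delta_0$, which RPC refutes. □

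We call this CN the *gadget* of $(A,B)$. If $B=$ NIC, then $A\succeq$ SAC, and the gadget is the twisted 4-cycle.

## 5. Search Efficiency on Large Domains

In this section $n\ge4$. Asymptotic bounds on gaps refer to $d\to\infty$, with constants that may depend on $n$, $A$ and $B$. To *duplicate* a value is to replace it by copies with the same compatibilities.

### 5.1 Search with $d$-way Branching

**Theorem 1** *Let $A\not\preceq B$ and $B\ne$ NIC. For a constant $c$ depending only on $A$ and $B$,*

$$\lfloor d/(cn^3)\rfloor^{\,n-g+1}\le\mathrm{gap}(A,B)\le d^{\,n-g+1}.$$

*The upper bound holds for every CN without solution.*

**Proof** Assign all but $g-1$ variables. If the resulting node were not a leaf, AC (for $g=3$) or PIC (for $g=4$) would give a consistent instantiation of the remaining variables by surviving values. By AC, this would complete a solution. The upper bound follows.

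For the lower bound, take the complete graph on $1,\dots,n$ and the following values.

- Each variable except $n$ has a value 0, duplicated $m$ times.
- Each variable $i$ has a *pointer* to each $j<i$, duplicated $m$ times. It forbids the copies of 0 at $j$.
- Each set $Y$ of $g$ variables carries $m$ disjoint copies of the gadget. Within $Y$, a value of such a copy is compatible only with its supports in that copy.

Nothing else is forbidden. The domains have size at most $cn^3m$.

By Property 2, a sub-domain on which $A$ holds contains no gadget value. Variable $n$ then has a pointer, and the least variable with a pointer violates AC. So $A$ refutes this CN.

Consider a node whose set $U$ of unassigned variables has size at least $g$. Suppose that its decisions form a chain of pointers from $n$ to $\max U$ and are otherwise zeros. The root has this form. Put a gadget copy on $g$ variables of $U$ including $\max U$, and zeros on the rest of $U$. This gives a padding of the gadget, so the node is not a leaf.

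If $|U|>g$, branching on $\max U$ gives $m$ children of the same form, through the pointers to the next variable of $U$. Branching elsewhere gives $m$ such children through the zeros. If $|U|=g$, the $m$ gadget copies on $U$ give at least $m$ children. The size is thus at least $m^{n-g+1}$. □

### 5.2 Search with 2-way Branching

The upper bounds in the next theorem use the familiar fact that a failed singleton test can be performed by one binary branching.

**Theorem 2** *Let $A\not\preceq B$ and $A\preceq$ SRPC. If $(A,B)=$ (SRPC, AC), then $\mathrm{gap}_2(A,B)$ is $\Theta(d^2)$ and at most $(nd)^2$. Otherwise it is $\Theta(d)$ and at most $nd$.*

**Proof** Suppose that SAC refutes a CN. At any internal node, some surviving value fails its SAC test. Its variable has another surviving value, since AC holds. Branching on it makes the positive child a leaf. The negative branch has fewer than $nd$ decisions, so the size is at most $nd$. The same argument applies to SRPC when $B\succeq$ RPC.

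For (SRPC, AC), branch on values that fail their SRPC test until RPC refutes the current node. This node and all the positive children are refuted by SAC, so each needs at most $nd$ leaves.

For the lower bounds, we reach $n$ variables by adding isolated single-valued ones. On the sum of $m$ gadgets, a negative decision damages only one summand. The negative branch thus has at least $m$ decisions, which gives $\Omega(d)$.

For the quadratic bound, replace each value of $T(W_0)$ by $m$ indexed copies. An allowed pair remains allowed for all indices if its type contains a hub, and only for equal indices otherwise.

In $W_0$, the link of a hub is a 6-cycle, and any other link is a path on three vertices. Fix a value of the indexed CN. AC removes the parts of its link that come from paths, first their ends and then their middles. There remain $m$ disjoint 6-cycles, which RPC refutes. So SRPC refutes the CN.

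After $t<m$ negative decisions, at least $m-t$ indices are untouched. Each carries an arc consistent copy of $T(W_0)$, so the node is not a leaf. Its positive child retains $m-t$ disjoint 6-cycles compatible with the chosen value, and hence has at least $m-t$ leaves. The total is at least $m^2/2$. □

Fix $B$. A sub-domain is *0-robust* if $B$ holds on it. A sub-domain $E$ is *$(r+1)$-robust* if, for each $i$ and $a\in E_i$, it contains an $r$-robust sub-domain $E'$ with $E'_i=\{a\}$. The link between such nested tests and tree size is known for resolution (Kullmann, 1999; Pudlák & Impagliazzo, 2000).

**Property 5** *Let $P$ have no solution and have an $r$-robust sub-domain. Every 2-way tree maintaining $B$ on $P$ has size at least $2^r$. If all values are duplicated $m$ times, the size is at least $\binom{m+r+1}{r+1}$.*

**Proof** A node whose decisions leave an $r$-robust $E$ is not a leaf. Let it branch on a value $a$ of $i$. If $a\notin E_i$ or $E_i=\{a\}$, one child retains $E$. Otherwise, for $r\ge1$, both children retain $(r-1)$-robust sub-domains. Induction on the tree gives $2^r$.

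After duplication, say that a node has *kind* $(r,t)$, with $t\ge1$, if for some $r$-robust $E$ its decisions leave a copy of every value of $E$, and $t$ copies of every value in a non-singleton $E_i$. In the first two cases above, one child has the same kind. In the third, the children have kinds $(r-1,t)$ and $(r,t-1)$, where for $r-1<0$ or $t-1=0$ we simply count one leaf. Pascal's rule gives at least $\binom{t+r+1}{r+1}$ leaves. □

We state the next construction for general graphs, so that it also applies when NIC is maintained.

**Property 6** *Let $H$ be a graph on $n$ variables, and let $3\le f\le n$. Suppose that each set $U$ of at least $f$ variables has a subset $\beta(U)$ inducing a 2-connected graph, with $\beta(U-i)\subseteq\beta(U)$ whenever $i\in U$ and $|U|>f$. Suppose that for $|U|=f$ there is a CN $G_U$ without solution, with graph $H[\beta(U)]$, such that $B$ holds on all its paddings to $H$.*

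*Then for each $m$ there are CNs $P$ and $Q$ without solution, with graph $H$ and domains of size $O(m)$, such that:*

1. *$d$-way trees maintaining $B$ on $P$ have size at least $m^{n-f+1}$, and SAC refutes $P$ if it refutes every $G_U$;*
2. *2-way trees maintaining $B$ on $Q$ have size $\Omega(m^{n-f+1})$, and strong PC refutes $Q$ if it refutes every $G_U$.*

**Proof** Let $X$ be the set of all variables.

1. For $|U|=f$, let $P_U$ be the sum of $m$ copies of $G_U$. For larger $U$, pad each $P_{U-i}$, $i\in U$, to $H[\beta(U)]$ with $m$ values per new variable, and let $P_U$ be the sum of the results. Pad $P_X$ to $H$ in the same way to obtain $P$. It has no solution, and Property 2 gives the claim on SAC.

   Consider a node with unassigned set $U$ whose decisions leave a padding of $P_U$ with $m$ values on each variable of $U\setminus\beta(U)$. It contains a padding of some $G_{U'}$, so it is not a leaf. If $|U|>f$ and it branches on $i$, the $i$-th summand gives $m$ children of the same form, because $i\notin\beta(U-i)$. If $|U|=f$, every variable of $U$ has at least $m$ surviving values.

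2. For $|U|=f$, put $Q_U=G_U$. For larger $U$, pad each $Q_{U-i}$ to $H[\beta(U)]$ with one value per new variable, let $F_U$ be the sum, and put $Q_U=T(F_U)$. By Properties 2 and 3, $Q_U$ has no solution, and strong PC refutes it if it refutes the base networks.

   Let $\bar Q_U$ be the padding of $Q_U$ to $H$ by single values. We claim that it is $(|U|-f)$-robust. This holds for $|U|=f$. For larger $U$ and $i\in\beta(U)$, variable $i$ has one value in the $i$-th summand, and a translate sends it to any prescribed $a$. This gives a sub-domain isomorphic to $\bar Q_{U-i}$ with domain $\{a\}$ at $i$. For $i\notin\beta(U)$, any translated summand will do. The claim follows by induction.

   Obtain $Q$ by duplicating every value of $\bar Q_X$ $m$ times, and apply Property 5. Solutions and witnesses of strong PC for $Q$ would project to $\bar Q_X$. □

**Theorem 3** *Let $A$ be strong PC or NIC, with $A\not\preceq B$ and $B\ne$ NIC. Then $\mathrm{gap}_2(A,B)=\Theta(d^{\,n-g+1})$.*

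**Proof** Apply Property 6(2) to the complete graph, with $f=g$, $\beta(U)=U$, and the gadget as $G_U$. Theorem 1 gives the upper bound. □

For $B=$ AC, the network $\bar Q_X$ sharpens the separation of strong PC from SAC. Strong PC refutes it, although $n-3$ nested levels of singleton tests delete nothing. This is optimal, since $n-2$ levels refute every CN without solution.

### 5.3 Maintaining Neighborhood Inverse Consistency

**Theorem 4** *Let $n$ be large enough, let $s=\sqrt{n\ln n}$, and let $A\succeq$ SAC. Then $\mathrm{gap}(A,\mathrm{NIC})$ and $\mathrm{gap}_2(\text{strong PC},\mathrm{NIC})$ are $\Omega(d^{\,n-31s})$ and at most $d^{\,n-s/5}$. The upper bound holds for every CN without solution.*

**Proof** If some variable has degree at least $s$, assign all variables outside its closed neighborhood. Each resulting node is a leaf, since NIC and AC would otherwise give a solution.

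If all degrees are below $s$, choose a random set $S$ of $k=\lfloor s/4\rfloor$ variables. A given closed neighborhood misses $S$ with probability at least

$$\left(1-\frac{s+1}{n-k}\right)^k=n^{-1/4-o(1)}.$$

So there are disjoint sets $S,S'$ of size $k$ with no edge between them. Assign all other variables. At any resulting internal node, one of $S,S'$ has no consistent instantiation by surviving values, and assigning that set ends the search. The size is at most $d^{n-k}$.

For the lower bounds, put $t=\lceil3s\rceil$ and take a random graph with edge probability $s/n$. With probability tending to 1, all degrees are below $t$. The probability that some two disjoint $t$-sets have no edge between them is at most $n^{2t}e^{-st^2/n}\le n^{-t}$. Fix a graph $H$ with degrees below $t$ and no such pair of sets.

Every set $U$ of at least $10t$ vertices contains a cycle with more than $|U|-4t$ vertices. To see this, we use the depth-first search argument of Ben-Eliezer, Krivelevich, and Sudakov (2012). When exactly $t$ vertices of $H[U]$ are finished, fewer than $t$ are unvisited, since no edge joins these two sets. The stack is then a path with more than $|U|-2t$ vertices. An edge between its first $t$ and last $t$ vertices closes the cycle.

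Let $\beta(U)$ be the block of $H[U]$ containing such a cycle. The 2-connected set $\beta(U-i)$ shares at least two vertices with $\beta(U)$, so it lies in $\beta(U)$.

For $|U|=f=10t$, let $G_U$ be the twisted cycle on this cycle, with single values elsewhere in $\beta(U)$ and all other constraints allowing all pairs. SAC refutes it. NIC holds on its paddings to $H$ by Property 1, since the cycle is larger than every closed neighborhood. Property 6 gives both bounds. □

## 6. Search Efficiency on Bounded Domains

In this section $d$ is fixed and $n\to\infty$. All lower bounds assume that $d$ exceeds a constant depending on $A$ and $B$.

### 6.1 Consistencies up to Max-RPC

A *maze* is a CN in which some variables have a distinguished value *exit*. It is *$q$-elusive* if an adversary can answer any $q$ successive requests for values of variables while keeping the following invariant. Initially and after each answer, the answers extend to a solution in which exactly one variable takes *exit*, and this variable has not been requested.

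**Property 7** *Let $A\not\preceq B$. Let $M$ be a $q$-elusive maze with $N$ variables and bounded domains. Suppose that $M$ without its exits is refuted by AC, or is refuted by SAC and $A\succeq$ SAC. Then $A$ refutes a CN with $O(N)$ variables and bounded domains on which $d$-way trees maintaining $B$ have size at least $2^q$.*

**Proof** For each variable $i$ having an exit, add a private copy of the gadget. Give its variables an extra value 0, compatible on the gadget's constraints only with 0. Link $i$ to one variable of the copy, forbidding only the pair (*exit*, 0). Finally, replace every value other than the original gadget values by two copies.

By Property 2, a sub-domain on which $A$ holds has no gadget value, and hence no exit. Its projection to $M$ contradicts the hypothesis. So $A$ refutes the CN.

Treat branching on a variable of $M$ as a request. Treat branching in the gadget of $i$ as a request for $i$, and answer 0 for the gadget variable. Each solution in the invariant gives a padding of the gadget at its exit, with zeros in all other gadgets. By Property 1, $B$ holds on this padding. So both copies of each of the first $q$ answers survive. □

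We use the pebble game on an acyclic digraph. A pebble may be placed on a node whose successors all carry pebbles, and may be removed at any time. The *price* of a node is the number of pebbles needed to pebble it.

Paul, Tarjan, and Celoni (1977) constructed acyclic digraphs $\Gamma$ with $O(N)$ nodes, out-degree at most two, and a *root* of price $\Omega(N/\log N)$. We may also assume bounded in-degree. Indeed, routing the arcs into a node through a binary tree of copies keeps the size linear and does not lower the price.

For a set $Z$ of nodes, call $h\notin Z$ *critical* if, in $\Gamma-Z$, every other node reachable from $h$ has a smaller price. From any node of $\Gamma-Z$ we can *advance* along a path to a critical node whose price is no smaller. The next property is essentially from Ben-Sasson et al. (2004).

**Property 8** *Let $h$ be critical with price $p\ge4$ in $\Gamma-Z$. Adding a node $v\ne h$ to $Z$ leaves $h$ with price at least $p-1$. Also, $h$ has two successors in $\Gamma-Z$, both of price $p-1$.*

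**Proof** An unreachable $v$ does not affect the price. A reachable $v$ can be pebbled with $p-1$ pebbles. Keeping a pebble on it then simulates its deletion, which proves the first claim. If the second claim failed, pebbling the more expensive successor first would reach $h$ with at most $\max(p-1,3)<p$ pebbles. □

Say that a value *calls* a variable if it forbids the value 0 of that variable.

**Theorem 5** *If $A\not\preceq B$ and $A\preceq$ Max-RPC, then $\mathrm{gap}(A,B)=2^{\Theta(n/\log n)}$ for every large enough fixed $d$.*

**Proof** *Lower bound.* Make each node of $\Gamma$ a variable. Its values are *exit*, one value calling each successor, and 0, except that the root has no 0. Without exits, AC refutes this maze because $\Gamma$ is acyclic.

The adversary keeps the set $Z$ of nodes answered 0, and a path in $\Gamma-Z$ from the root to a critical *head*. Its solution has calls along the path, *exit* at the head, and zeros elsewhere.

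- For a request on the path before the head, it changes nothing.
- For a request off the path, it adds the node to $Z$ and advances.
- For a request at the head, it moves to a successor and advances.

By Property 8, each request lowers the price of the head by at most one. The maze is thus $\Omega(N/\log N)$-elusive, and Property 7 applies.

*Upper bound.* Enforce Max-RPC one deletion at a time until a domain is empty. When $a\in D_i$ is deleted, there is a constraint $C_{ij}$ on which each remaining support fails because of some third variable. Let $K(a)$ consist of $j$ and these at most $d$ variables. Every consistent extension of $a$ to $K(a)$ uses a value deleted earlier.

Draw arcs from $a$ to the earlier deleted values on $K(a)$. This acyclic digraph has $O(n)$ arcs and out-degree at most $\delta=d(d+1)$. Call a value *true* if its variable is assigned to it, so that one branching tests its truth. Assigning the emptied variable supplies a true value.

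We seek a true value with no true successor, by the halving method of Hopcroft, Paul, and Valiant (1977) and Dymond and Tompa (1985). Let $\phi(e)$ be the number of tests needed on at most $e$ arcs. Split a topological order into two parts, each emitting at most $e/2+\delta$ arcs.

If at most $3e/\log_2e$ arcs cross, test their targets. Continue in the second part if a true value is known there, and in the first part otherwise. If more arcs cross, solve the first part (unless we start in the second), test the successors of the result, and continue in the second part if necessary. Thus

$$\phi(e)\le\phi\!\left(\tfrac e2+\delta\right)+\max\left\{\tfrac{3e}{\log_2e},\ \delta+\phi\!\left(\tfrac e2+\delta-\tfrac{3e}{\log_2e}\right)\right\}.$$

For large $e$, both arguments exceed $e/4$. With $L=\log_2e$, we have $\frac{1-3/L}{L-2}=\frac1L-\frac1{L(L-2)}$, so induction gives $\phi(e)=O(e/\log e)$.

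Once such a value $a$ is found, assigning $K(a)$ violates a constraint. The tree has depth $O(n/\log n)$. □

### 6.2 Singleton Consistencies

The last upper bound rests on each deletion depending on boundedly many others. A singleton test can inspect a large region, and different tests can share variables. We use this to let the adversary jump over long stretches of assigned variables. The use of expanders at many scales comes from Erdős, Graham, and Szemerédi (1975) and from reliable spanners (Buchin, Har-Peled, & Oláh, 2020). Those constructions use $\log N$ scales, whereas singleton tests will need only $\log\log N$.

By Lubotzky, Phillips, and Sarnak (1988), there is $\gamma>0$ such that, for every $V_0$, some 6-regular graph has $V$ vertices with $V_0\le V=O(V_0)$, has girth at least $\gamma\log V$, and gives every set $S$ of at most $V/2$ vertices at least $\gamma|S|$ outside neighbors. We call these graphs *expanders*. The following fault-tolerance property is standard.

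**Property 9** *Every vertex set $Z$ of an expander lies in a set $Z^*$ of size $O(|Z|)$ with the following property. Any two sets of at least $a\ge1$ vertices outside $Z^*$ are joined by a path of length $O(1+\log(V/a))$ avoiding $Z$.*

**Proof** If $|Z|$ exceeds a small constant fraction of $V$, take all vertices. Otherwise, let $W$ be a largest set disjoint from $Z$, of size at most $V/2$, with at most $\gamma|W|/2$ neighbors outside $W\cup Z$. Expansion gives $|W|\le2|Z|/\gamma$. Put $Z^*=Z\cup W$.

In the remaining graph, each $S$ of size at most $V/2$ has at least $\gamma|S|/2$ outside neighbors. If $|S\cup W|\le V/2$, this follows from maximality. Otherwise $|S|\ge V/4$ and $|Z^*|\le\gamma|S|/2$. Hence the balls around both sets exceed $V/2$ vertices within the stated radius, and they meet. □

**Theorem 6** *If $A\not\preceq B$ and $A\succeq$ SAC, then $\mathrm{gap}(A,B)=2^{\Omega(n/\log\log n)}$ for every large enough fixed $d$.*

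**Proof** By Property 7, it suffices to build an $\Omega(N)$-elusive maze with $O(N\log\log N)$ variables and bounded domains, which SAC refutes once its exits are removed.

*Layers.* Call $1,\dots,N$ *positions*. For constants $\varepsilon$ and $L_0$, put $L_j=\min(N,\lceil L_{j-1}^{1+\varepsilon}\rceil)$. Let $J=O(\log\log N)$ be the first index with $L_J=N$.

For $1\le j\le J$, the *windows* of level $j$ are the nonempty sets of positions in $(4uL_j,4(u+2)L_j]$, $u=0,1,\dots$. Any interval of at most $4L_j$ positions lies in a window. A *layer* of level $j$ has one expander with $\Theta(L_j)$ vertices for each window, containing a distinct *terminal* for each position of the window. Each level has four layers: an *up* layer and a *down* layer for each *phase* $\sigma\in\{0,1\}$.

Put $r_j=\lfloor c\varepsilon\log L_{j-1}\rfloor$. Choose $c$ large, then $\varepsilon$ small, then $L_0$ large with $L_0^\varepsilon\ge4$. In the expanders of level $j$ we then have:

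- (a) the paths of Property 9 have length at most $r_j$ when $a\ge L_{j-1}/4$;
- (b) the girth exceeds $2r_j$;
- (c) balls of radius $2r_j$ have at most $\sqrt{L_{j-1}}$ vertices.

A *step* goes from a position $p$ to a position $p'$ with $0<p'-p\le2L_0$. A *hop* from $p$ to $p'>p$ is a simple path of length at most $r_j$ between their terminals in an expander of level $j$. By (b), it is a shortest path.

*The maze.* There are three kinds of variables.

- Each position $p$ has a variable $x_p$. Its values are 0 (unless $p=1$), *exit*, a value calling $x_{p'}$ for each step from $p$ to $p'$, and a value calling $u_{p,1}$.
- Position $p$ has a variable $u_{p,k}$ for the $k$-th expander containing a terminal of $p$. Its values are 0, *launch*, and a value calling $u_{p,k+1}$ if that variable exists.
- Each expander vertex is a variable. Its values are 0 and one value calling each neighbor. A terminal of $p'$ also has a value *land*, which calls $x_{p'}$.

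The value *launch* of $u_{p,k}$ calls the terminal $y$ of $p$ in its expander, say of level $j$. It also restricts each vertex at distance $\ell\le r_j$ from $y$. There it allows only 0 (except at $y$), calls to vertices at distance $\ell+1\le r_j$ from $y$, and *land* at a position greater than $p$. Nothing else is forbidden. There are $O(NJ)$ variables, and the domains are bounded.

*Refutation.* Suppose that SAC holds on a sub-domain without exits. Let $p$ be the last position such that $x_p$ has a nonzero value there. By AC, this value is not a step, and some *launch* of $p$ is present. In the arc consistent sub-domain testing this *launch*, follow the calls from its terminal. The distance increases with each call and cannot exceed $r_j$. We therefore reach *land* at some $p'>p$, so $x_{p'}$ has a nonzero value. This is a contradiction.

*Routes.* A *route of phase $\sigma$* from $p$ to $p'$ is a sequence of steps and hops leading from $p$ to $p'$. It may use only layers of phase $\sigma$, each at most once, and only levels $j$ with $L_{j-1}\le p'-p$. It *avoids* a set $Z$ of variables if $Z$ contains no vertex of its hops and no variable $x_t$ or $u_{t,k}$ of a position $t$ where a step or hop begins or ends.

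**Claim.** For every $Z$ and $\sigma$, there is a set of $O(|Z|)$ positions outside which any $p<p'$ are joined by a route of phase $\sigma$ avoiding $Z$.

Apply Property 9 in every expander. Call a position $t$ *spoiled* if $x_t$ or some $u_{t,k}$ is in $Z$, or if one of its terminals is in the corresponding $Z^*$. There are $O(|Z|)$ spoiled positions. Discard every interval in which more than one eighth of the positions are spoiled. A minimal subfamily with the same union covers each point at most twice, so only $O(|Z|)$ positions are discarded.

Let $p<p'$ remain. If $p'-p\le2L_0$, take a step. Otherwise let $j<J$ be maximal with $2L_j<p'-p$. We show that, for each $i\le j$, at least $L_i/4$ unspoiled positions of $(p,p+L_i]$ are reached from $p$, avoiding $Z$, by a step followed by hops in the up layers of levels $1,\dots,i$.

At most $L_i/4$ positions of this interval are spoiled, which settles $i=0$. For $i\ge1$, (a) and induction show that fewer than $L_{i-1}/4$ unspoiled positions of $(p+L_{i-1},p+L_i]$ are missed. Since $L_i\ge4L_{i-1}$, the number reached is at least

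$$L_i-L_{i-1}-L_i/4-L_{i-1}/4\ge L_i/4.$$

Symmetrically, at least $L_j/4$ unspoiled positions of $[p'-L_j,p')$ reach $p'$ through down layers. The first set precedes the second, and both lie in one window of level $j+1$. By (a), a hop in the up layer of that level joins them. This proves the claim.

*The adversary.* For each phase $\sigma$, it keeps a growing set $Z_\sigma$, initially empty. It also keeps a maximal matching among the pairs of positions not joined by a route of phase $\sigma$ avoiding $Z_\sigma$. As $Z_\sigma$ grows, the matching is only extended. Unmatched positions are *$\sigma$-safe*. Any two of them are joined, and by the claim only $O(|Z_\sigma|)$ positions are not $\sigma$-safe.

The adversary has a concatenation of routes from position 1 to a head $h$, initially $h=1$. Its instantiation follows the routes by calls, launches and landings, sets $x_h=$ *exit*, and is 0 elsewhere. Before request number $t$, the head is $\sigma$-safe for $\sigma=t\bmod2$. On a request for $v$, it proceeds as follows.

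1. Add $v$ to $Z_{1-\sigma}$.
2. Let $h'$ be the first position after $h$ that is safe for both phases. Append a route of phase $\sigma$ from $h$ to $h'$ avoiding $Z_\sigma$.
3. Answer according to the new instantiation.
4. Add $v$ to $Z_\sigma$. For each new hop of level $j$, also add the ball of radius $2r_j$ around its first vertex.

Earlier answers are preserved, because earlier requests lie in $Z_\sigma$. Two hops in the same expander start more than $2r_j$ apart, so neither meets the region restricted by the other's *launch*. The instantiation is therefore a solution. The new head is $(1-\sigma)$-safe. As long as there is another such position, the two are joined by a route avoiding $Z_{1-\sigma}$, so $x_{h'}$ has not been requested.

It remains to show that safe positions last. Let the first $t$ routes advance by $\lambda_1,\dots,\lambda_t$, whose sum is less than $N$. By (c) and the geometric growth of the $L_j$, a route advancing by $\lambda$ adds $O(\sqrt\lambda)$ vertices in step 4. By the Cauchy–Schwarz inequality,

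$$|Z_\sigma|\le t+1+O\Big(\sum_{i\le t}\sqrt{\lambda_i}\Big)=O(1+\sqrt{tN}).$$

Every position up to the head has been a head or is unsafe for some phase. For $t\le\eta N$, with $\eta>0$ a small constant, fewer than $N/2$ positions are of these two kinds. Many positions after the head are thus safe for both phases, and the adversary can continue. □

### 6.3 Strong PC and NIC with 2-way Branching

**Theorem 7** *If $B\ne$ strong PC, then $\mathrm{gap}_2(\text{strong PC},B)=2^{\Omega(n/\log n)}$ for every large enough fixed $d$.*

**Proof** Give each node $v$ of $\Gamma$ two variables $x_v,y_v$. A value is a pair of a bit and a pointer, the pointer being a successor of $v$ or $\bot$. At the root, the bits must be 1. The variables $x_v,y_v$ must have equal pointers and cannot both be $(1,\bot)$. For each successor $c$, the value $x_v=(1,c)$ forces the bit of $x_c$ to be 1, and likewise for $y$. The constraint graph has bounded degree.

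Suppose that relations $R$ witness strong PC on a sub-domain. At the root, $R$ has a pair on $x_v,y_v$ with both bits 1. Such a pair has a common pointer $c\ne\bot$. Extend it to $x_c$, and extend the resulting pair on $y_v,x_c$ to $y_c$. This gives a pair with both bits 1 at $c$. Repeating contradicts acyclicity, so strong PC refutes the CN.

A *state* consists of a set $Z$, fixed values for the variables of $Z$, and a path in $\Gamma-Z$ from the root to a critical head of price at least 4. Other nodes are *free*. A state defines the following sub-domain.

- A path node before the head has only $(1,c)$, where $c$ is the next node.
- The head has the two values $(1,c)$ with $c$ a successor.
- A free node has all values whose pointer is $\bot$ or a free node.
- A node of $Z$ has its fixed values.

We require the two fixed values of a node to be compatible. We also require that a fixed value $(1,c)$, $c\ne\bot$, occurs only if the variable it forces has just values with bit 1. The singleton domains of a state are then pairwise compatible.

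In a state of price $p\ge6$, any value can be isolated by passing to a state of price at least $p-2$ with a smaller or equal sub-domain. For a value of the head, follow its pointer and advance. For a value $x_v=(b,c)$ at a free node, fix it together with $y_v=(0,c)$, add $v$ to $Z$, and advance. If $b=1$ and $c$ is a node that is still free, also fix $x_c=(1,\bot)$ and $y_c=(0,\bot)$, add $c$ to $Z$, and advance again. If $c$ has joined the path, its bits are already 1. The case of $y_v$ is symmetric, and Property 8 bounds the loss of price.

Consequently, at price at least $4+2r$, every value extends consistently to any $r$ variables including its own. So NIC holds above a constant price. Also, PIC and hence RPC hold at price at least 10, and SRPC holds at price at least 12. This covers every $B$. The initial state is therefore $\Omega(N/\log N)$-robust, and Property 5 applies. □

The last case follows from known width bounds.

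**Theorem 8** *If $B\ne$ NIC, then $\mathrm{gap}(\mathrm{NIC},B)$ and $\mathrm{gap}_2(\mathrm{NIC},B)$ are $2^{\Theta(n)}$ for every fixed $d\ge7$.*

**Proof** There are unsatisfiable 3-CNF formulas with $O(N)$ clauses that require resolution width $\Omega(N)$ (Ben-Sasson & Wigderson, 2001). By Atserias and Dalmau (2008), such a formula has a nonempty family $\mathcal H$ of partial assignments falsifying no clause, closed under restriction, in which every member of size less than some $w=\Omega(N)$ extends to any further variable.

Take one CN variable per clause, with its satisfying assignments as values, and require agreement on the complete graph. NIC refutes this CN.

For $\alpha\in\mathcal H$, let $E(\alpha)$ contain the values $a$ with $\alpha\cup a\in\mathcal H$. If $|\alpha|\le w-9$, the pairs with $\alpha\cup a\cup b\in\mathcal H$ witness strong PC on $E(\alpha)$. Moreover, $E(\alpha\cup a)\subseteq E(\alpha)$ isolates $a$. So SRPC also holds when $|\alpha|\le w-12$, and $E(\emptyset)$ is $\Omega(N)$-robust. Apply Property 5. □

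### 6.4 Discussion

Tables 1 and 2 collect the results for $A\not\preceq B$.

| Maintained $B$ | $d$-way; also 2-way if $A$ is strong PC or NIC | 2-way, other $A$ |
|---|---|---|
| AC | $\Theta(d^{n-2})$ | $\Theta(d^2)$ for SRPC, else $\Theta(d)$ |
| $k$-RPC, $k\ge1$ | $\Theta(d^{n-2})$ | $\Theta(d)$ |
| PIC, Max-RPC, SAC, SRPC, strong PC | $\Theta(d^{n-3})$ | $\Theta(d)$ |
| NIC ($n$ large) | $d^{\,n-\Theta(\sqrt{n\log n})}$ | $\Theta(d)$ |

Table 1: Gaps for fixed $n\ge4$ and $d\to\infty$.

| Refuting $A$ | $d$-way | 2-way |
|---|---|---|
| $k$-RPC, PIC, Max-RPC | $2^{\Theta(n/\log n)}$ | $O(n)$ |
| SAC, SRPC | $2^{\Omega(n/\log\log n)}$ | $O(n^2)$ |
| strong PC | $2^{\Omega(n/\log\log n)}$ | $2^{\Omega(n/\log n)}$ |
| NIC | $2^{\Theta(n)}$ | $2^{\Theta(n)}$ |

Table 2: Gaps for a large enough fixed $d$ and $n\to\infty$.

We have no matching upper bounds for the three $\Omega$ entries of Table 2. The constants hidden in Theorems 3 and 4 deteriorate very quickly with $n$, unlike the explicit factor in Theorem 1. All the bounds concern worst-case tree size, for search without nogood recording.

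## 7. Conclusion

We measured each separation in the hierarchy of Debruyne and Bessière by the search needed to overcome it. Under $d$-way branching, even the step from $k$-RPC to $(k+1)$-RPC can replace a tree of worst-case order by a single node. Under 2-way branching, maintaining AC makes up for every consistency up to SRPC with polynomially many nodes, while strong PC and NIC keep an exponential advantage. On bounded domains with $d$-way branching, singleton tests can save more than any of the consistencies up to Max-RPC. Whether their saving can reach $2^{\Omega(n)}$ remains open.
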